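# Spurious Minima of Kernel Independence Measures with Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel functionals used in independent component analysis (ICA) measure only pairwise dependence. This suffices to identify the sources, and we ask what it costs when their number $n$ is large. We consider sources drawn from any finite list of symmetric non-Gaussian densities with finite fourth moments, and any translation invariant characteristic kernel. We prove that the population kernel mutual information, kernel generalised variance and Hilbert-Schmidt criterion always have $(n!)^{1-o(1)}$ spurious local minima. If the mean kurtosis is near zero, then with probability tending to one, descent in short steps from a random start never finds a single source. Finally, the constrained covariance bounds the unmixing error in operator norm, uniformly in $n$, if and only if the kurtoses on the list all have the same strict sign.

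**Keywords:** independent component analysis, pairwise independence, kernel mutual information, constrained covariance, local minima

## 1. Introduction

Kernel ICA separates linearly mixed sources by minimising a function of the covariance operators between the outputs. Bach and Jordan (2002) proposed the kernel generalised variance (KGV) for this purpose. Gretton et al. (2005b) added the constrained covariance (COCO) and the kernel mutual information (KMI), and Gretton et al. (2005a) the Hilbert-Schmidt independence criterion (HSIC). All four depend only on the laws of *pairs* of outputs. The justification is a theorem of Comon (1994): an orthogonal mixture of independent non-Gaussian sources has pairwise independent outputs only if it is a signed permutation.

This theorem concerns exact zeros. When there are many sources, however, two thoroughly mixed outputs are nearly jointly Gaussian, and hence nearly independent. A pair can therefore be made to look independent by mixing it further, as well as by unmixing it. We ask whether the kernel functionals can tell these two routes apart. Our answers are collected in Table 1.

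| | Kurtoses of one strict sign | Mean kurtosis tending to zero |
|---|---|---|
| Spurious minima of KMI, KGV, HSIC | $(n!)^{1-o(1)}$ or more | $(n!)^{1-o(1)}$ or more |
| Short-step descent from a random start | Open | Finds no source |
| Small COCO forces separation, uniformly in $n$ | Yes | No |

Table 1: Behaviour for large $n$. The first row holds whatever the kurtoses.

The closest earlier evidence is experimental. Gretton et al. (2005b, Figure 1) observe local minima for three sources, and start their descent from the output of another algorithm. Stögbauer et al. (2004) report that the sum of pairwise mutual informations is a poor contrast. Shen et al. (2009) analyse HSIC, but their convergence theory is local. For other contrasts, spurious solutions have been established for particular multimodal sources (Vrins et al., 2007; Wei, 2014), whereas the kurtosis of a single output has no spurious maxima in modulus (Delfosse and Loubaton, 1995). We know of no earlier theorem on spurious minima of the kernel functionals. Those found here need no special source shape: they occur for uniform, Laplace and logistic sources, at every kernel size.

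Our construction starts from two known facts. Given the sum of several identically distributed sources, any orthogonal linear form has conditional mean zero; the same degeneracy obstructs identifiability in Ribot et al. (2025). The conditional variance of the residuals, on the other hand, is constant only in the Gaussian case (Lukacs, 1942). An output equal to such a sum thus depends on the other outputs only at second order, and its cost vanishes once the residuals are spread thinly over them. Moving this output creates first order dependence, whose cost no amount of spreading removes.

Section 2 defines the functionals and bounds the cost of a single output. Section 3 contains the main results: Theorem 9 on spurious minima, Theorem 13 on random starts, and Theorem 14 on COCO. Section 4 states what remains open, and the longer proofs are in Appendix A.

## 2. Kernel Dependence Functionals for Linear Mixtures

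We define the population functionals in Section 2.1, and split each into an even and an odd part. Section 2.2 expands both parts, and Section 2.3 shows that the odd part creates barriers whose height does not depend on $n$.

### 2.1 Sources, Kernel and Functionals

Fix a finite list $\mathcal L$ of non-Gaussian laws on $\mathbb R$. Each is symmetric, and has a density, unit variance and a finite fourth moment. The sources $s_1,\dots,s_n$ are independent with laws in $\mathcal L$. Their kurtoses are $\kappa_l=\mathbf E s_l^4-3$, with mean $\bar\kappa_n=n^{-1}\sum_l\kappa_l$.

After whitening and unmixing, the outputs are $x=As$ with $A\in O(n)$. We write $a_i$ for the rows of $A$. The entry $a_{il}$ is the correlation of output $i$ with source $l$, and $\|A\|_{\max}=\max_{i,l}|a_{il}|$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a set $G$ of sources, $\xi_G$ is the vector $\xi$ with its coordinates outside $G$ set to zero.

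The kernel is $k(x,y)=\int_0^\infty\cos(t(x-y))\,\Lambda(dt)$, where $\Lambda$ is a probability measure with support $[0,\infty)$. Up to scale, these are all the continuous translation invariant characteristic kernels (Sriperumbudur et al., 2010), including the Gaussian and Laplace kernels. With $\mathcal H=L^2(\Lambda)$, a feature map is $x\mapsto(\cos(\cdot\,x),\sin(\cdot\,x))\in\mathcal H\oplus\mathcal H$. Since $x$ and $-x$ have the same law, the covariance operator of outputs $i,j$ is $C_{ij}=C^+_{ij}\oplus C^-_{ij}$, with integral kernels
$$c^+_{ij}(t,u)=\operatorname{cov}(\cos tx_i,\cos ux_j),\qquad c^-_{ij}(t,u)=\operatorname{cov}(\sin tx_i,\sin ux_j).$$

**Definition 1 (Population functionals)** *Let $\mathcal C$ be the block operator with blocks $C_{ij}$ for $i\ne j$ and zero diagonal. Then $\mathrm{COCO}(A)=\|\mathcal C\|$ and $\mathrm{HSIC}(A)=\frac12\|\mathcal C\|_{\rm HS}^2$. For constants $\theta\in[0,1]$ and $\nu>1-\theta$, put*
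$$D=\operatorname{diag}(\theta C_{ii}+\nu I),\qquad R=D^{-1/2}\mathcal CD^{-1/2}.$$
*The functional $-\frac12\log\det(I+R)$ is the KMI if $\theta=0$, and the KGV if $\theta>0$.*

Gretton et al. (2005b) compute the KMI scale from the sample. We hold it constant, at any value that guarantees a positive determinant through the bound $\|C_{ii}\|\le1$.

Unless stated otherwise, $J$ denotes the KMI, the KGV or HSIC. Constants in $O(\cdot)$ and $\lesssim$ never depend on $n$, on $A$, or on the assignment of laws to sources.

Since $R$ has trace zero, $J=\operatorname{tr}h(R)$ with $h(\lambda)=\frac12(\lambda-\log(1+\lambda))$. For HSIC we take $D=I$ and $h(\lambda)=\lambda^2/2$. In the determinant case $D+\mathcal C\succeq(\nu-1+\theta)I$, so the spectrum of $R$ stays away from $-1$. On the relevant range, $h$ is convex, $|h'(\lambda)|\lesssim|\lambda|$, and $\min(\lambda^2,|\lambda|)\lesssim h(\lambda)\lesssim\lambda^2$. Thus $\operatorname{tr}h$ is Lipschitz on bounded sets in the Hilbert-Schmidt norm, and
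$$\min(\|\mathcal C\|_{\rm HS}^2,\|\mathcal C\|_{\rm HS})\lesssim J\lesssim\|\mathcal C\|_{\rm HS}^2.\tag{1}$$
The splitting $R=R^+\oplus R^-$ gives $J=J^++J^-$, and (1) holds for each part. By Jensen's inequality, every orthonormal system $(f_k)$ satisfies
$$J^+\ge\sum_kh(\langle f_k,R^+f_k\rangle).\tag{2}$$

Finally, let $c^\pm(t,u)$ be the scalar matrix $(c^\pm_{ij}(t,u))$ with its diagonal set to zero. Testing $\mathcal C^\pm$ against the indicators of intervals $U,U'$ gives
$$\big\|\text{$\Lambda\otimes\Lambda$-average of $c^\pm$ over $U\times U'$}\big\|\le(\Lambda(U)\Lambda(U'))^{-1/2}\|\mathcal C^\pm\|.\tag{3}$$
The same bound relates one row of the average to the block row $\mathcal C_i^\pm$, and one entry to $C_{ij}^\pm$.

### 2.2 Expansions of the Covariances

Let $\phi_l$ be the characteristic function of $s_l$, and put
$$\Phi(\xi)=\prod_l\phi_l(\xi_l),\qquad\Theta(\xi)=e^{|\xi|^2/2}\Phi(\xi),\qquad\Phi_i(t)=\Phi(ta_i).$$
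For $i\ne j$, the vectors $\xi=ta_i$ and $\zeta=ua_j$ are orthogonal, so
$$\begin{aligned}c^+_{ij}&=e^{-(t^2+u^2)/2}\big[\tfrac12\Theta(\xi+\zeta)+\tfrac12\Theta(\xi-\zeta)-\Theta(\xi)\Theta(\zeta)\big],\\ c^-_{ij}&=\tfrac12e^{-(t^2+u^2)/2}\big[\Theta(\xi-\zeta)-\Theta(\xi+\zeta)\big].\end{aligned}\tag{4}$$

On $[-1,1]$ we have $\phi_l\ge1/2$, and we define $\psi_l(z)=\log\phi_l(z)+z^2/2$. This is an even $C^4$ function with $\psi_l(0)=\psi_l''(0)=0$ and $\psi_l^{(4)}(0)=\kappa_l$. It does not vanish identically near zero, since a law whose characteristic function is Gaussian near zero is Gaussian. Taking the maximum over the laws in $\mathcal L$, set
$$\omega(\epsilon)=\epsilon^2+\max_{\mathcal L}\sup_{|z|\le2\epsilon}|\psi^{(4)}(z)-\kappa|,$$
which tends to zero with $\epsilon$.

**Lemma 2 (Expansion in small coordinates)** *Let $\xi,\zeta$ have norm at most $t_0$, and entries of modulus at most $\epsilon\le1/2$. Put $S=\sum_l\xi_l^2\zeta_l^2$ and $L=\sum_l[\zeta_l\psi_l'(\xi_l)+\xi_l\psi_l'(\zeta_l)]$. With constants depending on $t_0$, we have $\Theta(\xi)=1+O(\epsilon^2)$, $L=O(\epsilon\sqrt S)$, and*
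$$\Theta(\xi\pm\zeta)=\Theta(\xi)\Theta(\zeta)\Big[1\pm L+\tfrac14\sum_l\kappa_l\xi_l^2\zeta_l^2+O(\omega(\epsilon)S)\Big].$$

**Proof** The first two claims follow from $|\psi_l(z)|\lesssim z^4$, $|\psi_l'(z)|\lesssim|z|^3$ and Cauchy-Schwarz. The function $\psi_l(y+z)-\psi_l(y)-\psi_l(z)-z\psi_l'(y)-y\psi_l'(z)$ vanishes with its gradient on both axes. It therefore equals
$$\int_0^y\!\!\int_0^z(y-y')(z-z')\,\psi_l^{(4)}(y'+z')\,dz'dy'.$$
Summing over $l$, the logarithm of $\Theta(\xi\pm\zeta)/(\Theta(\xi)\Theta(\zeta))$ is $\pm L+\frac14\sum_l\kappa_l\xi_l^2\zeta_l^2+O(\omega(\epsilon)S)$. As $S=O(\epsilon^2)$, its square is $O(\epsilon^2S)$, and exponentiating gives the result. ■

Define
$$Y(t)_{il}=\psi_l'(ta_{il}),\qquad M_{ij}=\sum_la_{il}^2a_{jl}^2,\qquad M^\kappa_{ij}=\sum_l\kappa_la_{il}^2a_{jl}^2.$$
Whenever the entries of $ta_i$ and $ua_j$ have modulus at most $\epsilon\le1/2$, Lemma 2 gives
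$$c^+_{ij}=\Phi_i(t)\Phi_j(u)\,t^2u^2\big[\tfrac14M^\kappa_{ij}+O(\omega(\epsilon)M_{ij})\big],\tag{5}$$
$$c^-_{ij}=-\Phi_i(t)\Phi_j(u)\big[u(Y(t)A^\top)_{ij}+t(AY(u)^\top)_{ij}+O(t^2u^2\omega(\epsilon)M_{ij})\big].\tag{6}$$

We use these in two situations. First, they hold for every $A$ when $t,u\le1/2$. In this range $1-t^2/2\le\Phi_i(t)\le1$. The matrices $(a_{il}^2)$ and $M$ are doubly stochastic, so entrywise domination gives $\|Y(t)\|\lesssim t^3$.

Second, fix any $t,u$, and consider a set $\mathcal I$ of rows whose entries tend uniformly to zero. With $w_0(t)=\frac12t^2e^{-t^2/2}$, and with $i\ne j$ ranging over $\mathcal I$,
$$c^+_{ij}=w_0(t)w_0(u)M^\kappa_{ij}+o(M_{ij}),\qquad\sum_{i\ne j}(c^-_{ij})^2\lesssim\sum_{i\in\mathcal I}\sum_la_{il}^6+o\Big(\sum_{i\ne j}M_{ij}^2\Big).\tag{7}$$
To integrate over frequencies we need the following bound, proved in Appendix A.1.

**Lemma 3 (A bound at all frequencies)** *For $i\ne j$, $|c^\pm_{ij}(t,u)|\lesssim M_{ii}+M_{jj}$ uniformly in $t,u$.*

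### 2.3 The Cost of a Single Output

Put $g_l(z)=\psi_l'(z)/z$ and $g_l(0)=0$. This function is even and continuous, and is not identically zero on any interval $(0,z_0)$.

**Definition 4 (Defect)** *The defect $\Delta(a)\ge0$ of a unit vector $a$ is given by*
$$\Delta(a)^2=\max_{0\le t\le1/2}\ \frac{t^2}2\sum_{l,l'}a_l^2a_{l'}^2\big(g_l(ta_l)-g_{l'}(ta_{l'})\big)^2.$$

By Lagrange's identity, the maximised expression is the squared norm of the component of $(\psi_l'(ta_l))_l$ orthogonal to $a$. The next lemma shows that a defect must be paid for, however the other rows are chosen.

**Lemma 5 (A defect has a fixed cost)** *For each $d_0>0$ there is $\eta>0$, independent of $n$, such that $\Delta(a_i)\ge d_0$ implies $\|\mathcal C_i^-\|\ge\eta$.*

**Proof** Let $z(t)=\Phi_i(t)\big((Y(t)A^\top)_{ij}\big)_{j\ne i}$ for $t\le1/2$. This vector function is $O(1)$-Lipschitz. The other rows form an orthonormal basis of $a_i^\perp$, so $\max_t|z(t)|\ge7d_0/8$. By (6), in Euclidean norm,
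$$(c^-_{ij}(t,u))_{j\ne i}=-uz(t)+O(u^2).$$
Divide $[0,1/2]$ into intervals of length $\ell$. Let $U$ be one containing a maximiser of $|z|$, and let $U'=[\ell,2\ell]$. The average over $U\times U'$ has norm at least $\ell(7d_0/8-O(\ell))$, which exceeds $\ell d_0/2$ for a suitable $\ell=\ell(d_0)$. There are finitely many possible $U$, so (3) completes the proof. ■

**Lemma 6 (Sums are isolated zeros of the defect)** *For each $q\ge2$ there is $\delta_0\in(0,1/(2\sqrt q))$ with the following property. If $G$ is a set of $q$ identically distributed sources and $v=\mathbf 1_G/\sqrt q$, then $\Delta(a)\gtrsim|a-v|$ for all unit vectors with $|a-v|\le\delta_0$.*

**Proof** Let $g$ belong to the common law. Since $g^2$ is not constant near zero, there is $z\in(0,1/(2\sqrt q))$ with $g(z)g'(z)\ne0$. Take $t=z\sqrt q$, $\delta_0$ small, and $l\in G$. Then $|g(ta_l)-g_{l'}(ta_{l'})|$ is $\gtrsim|a_l-a_{l'}|$ for $l'\in G$, and $\gtrsim1$ for $l'\notin G$. Hence
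$$\Delta(a)^2\gtrsim\sum_{l,l'\in G}(a_l-a_{l'})^2+\sum_{l\notin G}a_l^2\ge1-\langle a,v\rangle^2\ge\tfrac12|a-v|^2.\qquad■$$

**Lemma 7 (Most sizes of the largest entry force a defect)** *For all but countably many $r\in(0,1)$ there is $d_0>0$, independent of $n$, such that every unit vector with $\big|\max_l|a_l|-r\big|\le d_0$ has $\Delta(a)\ge d_0$.*

**Proof** If the claim fails at $r$, there is a sequence of unit vectors with $\Delta(a)\to0$ and, after relabelling, $|a_1|\to r$. We may assume that source 1 has a fixed law $\tau$. Let $\sigma(l)$ be the law of source $l$. Keeping the terms $l'=1$ in Definition 4 and integrating over $t$ gives
$$\sum_la_l^2H_{\sigma(l)}(|a_l|)\to0,\qquad H_\sigma(y)=\int_0^{1/2}\big(g_\sigma(ty)-g_\tau(tr)\big)^2dt.$$
Each $H_\sigma$ is continuous on $[0,1]$ and positive at zero. If $H_\sigma(\alpha r)=0$, then $g_\sigma(\alpha z)=g_\tau(z)$ for all small $z$. At most one $\alpha=\alpha_{\sigma\tau}>0$ has the latter property. Indeed, two values $\alpha<\alpha'$ would give $g_\sigma(z)=g_\sigma(z\alpha/\alpha')$ near zero, and iteration would force $g_\sigma=0$ there.

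All but $o(1)$ of the mass $\sum_la_l^2=1$ therefore lies on entries with $|a_l|=\alpha_{\sigma(l)\tau}r+o(1)$. The number of these entries is bounded. Along a subsequence we obtain $1=r^2\sum_\sigma n_\sigma\alpha_{\sigma\tau}^2$ with integers $n_\sigma\ge0$. The $\alpha_{\sigma\tau}$ do not depend on $r$, so only countably many $r$ are possible. ■

## 3. ICA with Many Sources

We construct the spurious minima in Section 3.1, and treat random starting points in Section 3.2. In Section 3.3 we determine when a small COCO guarantees separation.

### 3.1 Spurious Minima for Every Source Law

**Definition 8 (Grouping)** *A $q$-grouping is a family $G_1,\dots,G_N$ of disjoint sets, each consisting of $q$ identically distributed sources, which leaves out fewer than $q$ sources of each law. With $v_i=\mathbf 1_{G_i}/\sqrt q$ and $\delta>0$, put*
$$\mathcal N=\Big\{A\in O(n):\max_{i\le N}|a_i-v_i|\le\delta\Big\},$$
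*and let $\partial\mathcal N$ be the subset where equality holds.*

**Theorem 9 (Every grouping gives a spurious minimum)** *Let $J$ be the KMI, the KGV or HSIC. Let $q\ge3$ be odd and $0<\delta\le\delta_0$. There are $\eta>0$ and $n_0$ such that, for all $n\ge n_0$, all sources with laws in $\mathcal L$, and all $q$-groupings:*

1. *$\min_{\partial\mathcal N}J\ge\min_{\mathcal N}J+\eta$;*
2. *every minimiser of $J$ on $\mathcal N$ has $|a_{jl}|\le\delta$ for all $j>N$ and all grouped sources $l$.*

*Each such minimiser is thus a local minimum on $O(n)$ at which no output has correlation above $q^{-1/2}+\delta$, in modulus, with any grouped source. There are at least $n^{(1-1/q)n}e^{-O(n)}$ of these minima, no two related by a signed permutation of the outputs.*

Since $q$ is arbitrary, the number of spurious minima is at least $(n!)^{1-o(1)}$. For fixed $n$, the uniform law of large numbers makes the empirical functionals (with the same $\theta,\nu$) converge uniformly on $O(n)$. The barriers therefore persist for large samples.

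It suffices to rule out a sequence of counterexamples with $n\to\infty$. Assign to row $i\le N$ the *class* $\tau\in\mathcal L$ of its group, and to each row $j>N$ the class $0$. Passing to a subsequence, we assume that $\bar\kappa_n\to\bar\kappa$ and that the proportion of rows in class $\tau$ tends to $\pi_\tau$. Here $\pi_0=1-1/q$. We discard the classes with $\pi_\tau=0$, which contain $o(n)$ rows.

For a law $\tau$ with characteristic function $\phi$, put
$$w_\tau(t)=\big[\phi^{q-2}(\phi\phi''-\phi'^2+\phi^2)\big](t/\sqrt q).$$
For a group $G$ of that law and any vector $b$, differentiating $\Phi(tv+ub)$ twice at $u=0$ gives
$$-\operatorname{cov}\big(\cos(t\langle v,s\rangle),\langle b,s\rangle^2\big)=w_\tau(t)|b_G|^2+q\,[\phi'^2\phi^{q-2}](t/\sqrt q)\,\langle b,v\rangle^2.\tag{8}$$

Define operators on $\mathcal H$ by
$$\Gamma_{00}=\bar\kappa\,w_0\otimes w_0,\qquad\Gamma_{\tau0}=\Gamma_{0\tau}^*=q\,w_\tau\otimes w_0,\qquad\Gamma_{\sigma\tau}=0\quad(\sigma,\tau\in\mathcal L).$$
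Let $D_\tau$ be the even part of the block of $D$ for the output $\langle v,s\rangle$, and let $D_0$ be that for a standard Gaussian output. The limiting operator $T$ has blocks
$$T_{\sigma\tau}=\sqrt{\pi_\sigma\pi_\tau}\,D_\sigma^{-1/2}\Gamma_{\sigma\tau}D_\tau^{-1/2}.$$
Given sets $I_\tau$ of rows of class $\tau$ with $|I_\tau|/n\to\pi_\tau$, let $V$ be the isometry into $\mathcal H^n$ that places $f_\tau/\sqrt{|I_\tau|}$ in every coordinate $i\in I_\tau$.

**Lemma 10 (The limit is attained)** *There are $A\in\mathcal N$ with $J(A)\to J_*:=\operatorname{tr}h(T)<\infty$.*

The proof is in Appendix A.2.

**Lemma 11 (Overlap with a group has a fixed cost)** *Write $\beta_{ij}=|(a_j)_{G_i}|^2$. For each $\beta>0$ there are $\epsilon',\eta'>0$ such that, if $i\le N$, $j\ne i$, $|a_i-v_i|\le\epsilon'$ and $\beta_{ij}\ge\beta$, then $\|C^+_{ij}\|\ge\eta'$.*

**Proof** We have $\mathbf Ex_j^4=O(1)$ and $|\langle a_j,v_i\rangle|\le\epsilon'$. Expanding $\cos ux_j$, replacing $x_i$ by $\langle v_i,s\rangle$ and using (8) gives, for $t\le1$,
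$$c^+_{ij}(t,u)=\tfrac12u^2\big[w_\tau(t)\beta_{ij}+O(\epsilon')+O(u^2)\big].$$
In this range $w_\tau(t)=[\phi^q\psi''](t/\sqrt q)$, which is bounded away from zero on some interval $U$. Take $\epsilon'$ small and $U'$ close to zero, and apply (3). ■

**Lemma 12 (The limit is unavoidable)** *If $A\in\mathcal N$ and $J(A)=O(1)$, the sets $I_\tau$ can be chosen so that $V^*R^+V\to T$ weakly. This remains true if any two rows are removed from them.*

The proof is in Appendix A.3.

**Proof of Theorem 9** Let $A\in\mathcal N$ satisfy $J(A)\le\min_{\mathcal N}J+o(1)$. By Lemma 10, $J(A)\le J_*+o(1)$. Apply (2) to the images under $V$ of an orthonormal eigenbasis of $T$. Lemma 12 and Fatou's lemma give $\liminf J^+(A)\ge J_*$. Hence $J^-(A)\to0$, and by (1) and Lemmas 5 and 6,
$$\max_{i\le N}|a_i-v_i|\to0.$$
Such $A$ cannot lie in $\partial\mathcal N$ for large $n$, which proves the first claim.

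Suppose next that $|a_{jl}|>\delta$ for some $j>N$ and $l\in G_i$. By Lemma 11, there is a unit vector $f$, supported on coordinates $i$ and $j$, with $\langle f,R^+f\rangle=\|R^+_{ij}\|\gtrsim\eta'$. Remove $i,j$ from the sets $I_\tau$ and add $f$ to the orthonormal system. Then (2) gives $\liminf J^+(A)>J_*$, a contradiction.

For the count, fix the ungrouped sources. In the grouped columns, the entries of modulus above $\delta$ are exactly the $a_{il}$ with $l\in G_i$. The grouping can thus be read from any signed permutation of the rows. If there are $N_\tau$ groups of law $\tau$, the number of groupings is
$$\prod_\tau\frac{(qN_\tau)!}{(q!)^{N_\tau}N_\tau!}\ge\frac{(qN)!}{|\mathcal L|^{qN}(q!)^NN!}=n^{(1-1/q)n}e^{-O(n)}.\qquad■$$

### 3.2 Descent from a Random Start

A uniformly random orthogonal unmixing matrix makes $A$ Haar distributed. In Appendix A.4 we prove that in this case $\|A\|_{\max}\to0$ and
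$$\|\mathcal C\|_{\rm HS}-|\bar\kappa_n|\,\|w_0\|_{\mathcal H}^2\to0,\tag{9}$$
both in probability. To leading order, then, the size of the dependence seen at a random start is set by the mean kurtosis alone. Zhu et al. (2020) find a related collapse to low order moments, for kernels on high dimensional vectors.

**Theorem 13 (Descent from a random start finds no source)** *Let $J$ be COCO, the KMI, the KGV or HSIC, and let $0<\rho<1$. There are $\kappa_0,\alpha>0$, independent of $n$, with the following property. Suppose $|\bar\kappa_n|\le\kappa_0$ and $A_0$ is Haar distributed. With probability tending to one, every sequence $A_0,A_1,\dots$ in $O(n)$ satisfying*
$$J(A_k)\le J(A_0)\quad\text{and}\quad\|A_{k+1}-A_k\|_{\max}\le\alpha\quad\text{for all }k$$
*has $\|A_k\|_{\max}<\rho$ for all $k$. The same holds for every continuous path from $A_0$ along which $J$ does not increase.*

**Proof** By Lemma 7, there is an interval $[\rho_1,\rho_1+\alpha]\subset(0,\rho)$ such that any row whose largest entry has modulus in it has defect bounded below. By Lemma 5 and (1), there is $\eta>0$ with $J(A)\ge\eta$ whenever $\|A\|_{\max}$ lies in this interval.

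For small $\kappa_0$, (9) and (1) show that $J(A_0)<\eta$ and $\|A_0\|_{\max}<\rho_1$ with probability tending to one. On this event the sequence can neither enter the interval nor step over it. ■

For example, take uniform and Laplace sources in the ratio $5:2$. Their kurtoses are $-6/5$ and $3$, so $\bar\kappa_n=0$. Deflation based on the kurtosis has no spurious optima for this mixture (Delfosse and Loubaton, 1995), yet descent on all four kernel functionals fails.

### 3.3 Separation from a Small Constrained Covariance

Let $d(A)=\min_\Pi\|A-\Pi\|$, where $\Pi$ ranges over signed permutation matrices.

**Theorem 14 (A dimension-free form of Comon's theorem)** *If the kurtoses of the laws in $\mathcal L$ are all positive or all negative, then*
$$d(A)\lesssim\mathrm{COCO}(A)\qquad\text{for all $n$ and all }A\in O(n).$$
*Otherwise, there are sources with laws in $\mathcal L$, and matrices $A\in O(n)$, for which all four functionals tend to zero while $\|A\|_{\max}\to0$.*

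The first statement is proved in Appendix A.5. For the second, choose the laws so that $\bar\kappa_n\to0$, and apply (9) and (1).

## 4. Conclusions and Outlook

### 4.1 Conclusions

Pairwise independence identifies the sources in every dimension, but the kernel functionals built on it develop spurious minima as the dimension grows. In our setting, no fixed kernel and no amount of data removes these minima from the KMI, the KGV or HSIC. The kurtosis, which plays no part in the zero sets of these functionals, also returns: its signs decide whether a small value certifies separation uniformly in $n$. These results give a reason to initialise kernel ICA by another method.

### 4.2 Directions for Future Study

Our proofs use symmetry to separate the even and odd parts, and we have not treated skewed sources. Theorem 9 does not cover COCO, which takes the maximum of the two parts rather than their sum. We have not shown that random starts fail when the mean kurtosis is far from zero, and Theorem 13 does not exclude long steps in a line search. Finally, our compactness arguments give no explicit $n_0$, so the number of sources at which these effects begin remains to be found.

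## Appendix A. Proofs

### A.1 Proof of Lemma 3

Each law has a density and unit variance, so there is $\gamma>0$ such that both $|\phi_l(z)|$ and $e^{-z^2/2}$ are at most $e^{-\gamma\min(z^2,1)}$. Also $|\phi_l(z)-e^{-z^2/2}|\lesssim z^4$. For a unit vector $v$ with $m=\sum_lv_l^4$, and $r>0$, Cauchy-Schwarz gives
$$\sum_l\min(r^2v_l^2,1)\ge\frac{r^4}{r^2+r^4m}\ge\tfrac12\min(r^2,1/m).\tag{10}$$
Replacing the factors of $\Phi(rv)$ by Gaussian ones, one at a time, we obtain
$$|\Phi(rv)-e^{-r^2/2}|\lesssim\min(1,mr^4)\,e^{-\frac\gamma2\min(r^2,1/m)}\lesssim m.$$
Every unit vector in the span of $a_i,a_j$ has $m\le2(M_{ii}+M_{jj})$. The Gaussian terms cancel in (4), which proves the lemma. ■

### A.2 Proof of Lemma 10

Let $n'=qN$. Index the grouped sources by $\mathbb Z_q\times\mathbb Z_N$, so that the groups are the cosets of $\mathbb Z_q$. The rows of $A$ are the $v_i$, the coordinate vectors of the ungrouped sources, and the *Fourier rows*
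$$a_\chi=(\operatorname{Re}\chi+\operatorname{Im}\chi)/\sqrt{n'},$$
where $\chi$ ranges over the characters that are nontrivial on $\mathbb Z_q$. These rows are orthonormal, and $a_\chi(l)^2=(1+\operatorname{Im}\chi^2(l))/n'$. Since $q$ is odd, $\chi^2$ sums to zero over each group. Two distinct outputs are independent unless one is a Fourier row and the other is a Fourier row or some $v_i$.

*Two Fourier rows.* The kurtosis is constant on each group. Writing $\bar\kappa'$ for its mean over the grouped sources,
$$M^\kappa_{\chi\chi'}=\frac{\bar\kappa'}{n'}+\frac1{n'^2}\sum_l\kappa_l\operatorname{Im}\chi^2(l)\operatorname{Im}\chi'^2(l).$$
The map $\chi'\mapsto\chi'^2$ is at most two-to-one, so Bessel's inequality gives $\sum_{\chi,\chi'}(M^\kappa_{\chi\chi'}-\bar\kappa'/n')^2=O(1/n)$. Moreover $M_{\chi\chi'}=O(1/n)$ and $\sum_{\chi,l}a_\chi(l)^6=O(1/n)$. By (7), the sum over distinct Fourier rows of
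$$\big(c^+_{ij}-\bar\kappa\,w_0(t)w_0(u)/n\big)^2+(c^-_{ij})^2$$
tends to zero for each $t,u$. It is uniformly bounded by Lemma 3.

*A row $v_i$ and a Fourier row $a_j$.* Put $b=(a_j)_{G_i}$, so that $b\perp v_i$ and $|b|^2=q/n'$. Then $c^+_{ij}$ and $-c^-_{ij}$ are the even and odd parts, in $u$, of
$$\Phi(u(a_j-b))\,f(u),\qquad f(u)=\Phi(tv_i+ub)-\Phi(tv_i)\Phi(ub).$$
We have $f(0)=f'(0)=0$, and $f''(0)=w_\tau(t)|b|^2$ by (8). Uniformly in $t,u$, we also have $|f|\le2$, $|f''|\le2|b|^2$ and $|f'''|\lesssim|b|^3$.

The first factor tends to $e^{-u^2/2}$. Hence $nc^+_{ij}\to q\,w_\tau(t)w_0(u)$ and $nc^-_{ij}\to0$, uniformly in $i,j$. By (10), that factor is $O(e^{-\gamma'\min(u^2,n)})$ for some $\gamma'>0$. Since $n|f(u)|\lesssim\min(u^2,n)$, the quantities $n|c^\pm_{ij}|$ are uniformly bounded.

*Conclusion.* Let $\sigma(i)$ be the class of row $i$. By dominated convergence,
$$\|\mathcal C^-\|_{\rm HS}\to0,\qquad\sum_{i,j}\big\|\mathcal C^+_{ij}-\Gamma_{\sigma(i)\sigma(j)}/n\big\|_{\rm HS}^2\to0.$$
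The diagonal and the ungrouped rows contribute only $O(1/n)$ to the last sum. For the remaining rows, $\Phi_i$ converges pointwise to the characteristic function of its class, uniformly in $i$. The even blocks of $D$ therefore converge in norm to the $D_\tau$. Thus $\|R^+-VTV^*\|_{\rm HS}\to0$. In particular $T$ inherits the lower spectral bound of $R$, and $J(A)\to\operatorname{tr}h(T)$. ■

### A.3 Proof of Lemma 12

*Most rows are tame.* Call a row $i\le N$ $\epsilon$-tame if $|a_i-v_i|\le\epsilon$. Call a row $j>N$ $\epsilon$-tame if all its entries have modulus at most $\epsilon$. By (1), $\|\mathcal C\|_{\rm HS}=O(1)$. For fixed $\epsilon$, Lemmas 5 and 6 then show that only boundedly many rows $i\le N$ are not $\epsilon$-tame.

The same is true of the rows $j>N$. To see this, take $\epsilon',\eta'$ from Lemma 11 with $\beta=\epsilon^2$. Only boundedly many columns are ungrouped or belong to a group whose row is not $\epsilon'$-tame. Each of these columns has at most $\epsilon^{-2}$ entries of modulus above $\epsilon$. Such an entry of row $j$ in any other column forces $\|C_{ij}^+\|\ge\eta'$ for some $i$, which can happen only boundedly often.

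We may therefore let $\epsilon\to0$ so slowly that all but $o(n)$ rows are $\epsilon$-tame. Let the $I_\tau$ be any sets of tame rows of the respective classes that omit $o(n)$ rows in total. Put $\mu_l=\sum_{j\in I_0}a_{jl}^2$. The columns of $A$ have unit norm, and $\sum_l|a_{il}^2-v_{il}^2|\le2|a_i-v_i|$ for $i\le N$. Hence
$$\sum_l|\mu_l-\pi_0|=o(n).\tag{11}$$

Fix $t,u$, on which constants may now depend. We claim that
$$\frac1n\sum_{i\in I_\sigma,\ j\in I_\tau,\ i\ne j}c^+_{ij}(t,u)\to\pi_\sigma\pi_\tau\Gamma_{\sigma\tau}(t,u).\tag{12}$$

*Both rows in class 0.* The claim follows from (7) and (11), because $\sum_{i,j}M_{ij}=n$ and $\sum_{i\ne j\in I_0}M^\kappa_{ij}=\sum_l\kappa_l\mu_l^2+O(n\epsilon^2)$.

*An expansion for $i\le N$.* Set $G_j=\emptyset$ when $j>N$. For tame rows $i\ne j$, let $\xi=ta_i$, $\zeta=ua_j$, and
$$p=\xi_{G_i}+\zeta_{G_j},\qquad r=\zeta_{G_i}+\xi_{G_j}.$$
Then $|r|^2=u^2\beta_{ij}+t^2\beta_{ji}=O(\epsilon^2)$. The function $\Theta$ is a product of even functions of the coordinates. Applying Lemma 2 to the coordinates outside $G_i\cup G_j$ gives
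$$\Theta(\xi\pm\zeta)=P\,\Theta(p\pm r)\,[1\pm L+O(S_{ij})],\qquad\Theta(\xi)\Theta(\zeta)=P\,\Theta(p)\Theta(r).$$
Here $P=1+O(\epsilon^2)$, $S_{ij}=\sum_{l\notin G_i\cup G_j}\xi_l^2\zeta_l^2$, and $L=O(\epsilon\sqrt{S_{ij}})$.

We have $\Theta(r)=1+O(|r|^4)$. Taylor's formula in at most $2q$ variables, substituted in (4), now yields
$$c^+_{ij}=\tfrac12e^{-(t^2+u^2)/2}\,r^\top\nabla^2\Theta(p)\,r+O(\epsilon|r|^2+S_{ij}).\tag{13}$$
Note that $\sum_jS_{ij}\lesssim\sum_{l\notin G_i}a_{il}^2\le\epsilon^2$.

*Both rows in classes from $\mathcal L$.* A tame row $j\le N$ has $\sum_{i\ne j}\beta_{ij}\le\epsilon^2$. By (13), the sum in (12) is $O(n\epsilon^2)$, as required.

*One row of each kind.* If $i\in I_\tau$ and $j\in I_0$, then $p=tv_i+O(\epsilon)$ and $r=u(a_j)_{G_i}$. The gradient of $\Phi$ at $tv_i$ is parallel to $v_i$, so (8) gives
$$e^{-t^2/2}\,r^\top\nabla^2\Theta(tv_i)\,r=w_\tau(t)|r|^2+O(\langle r,v_i\rangle^2).$$
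Thus (13) becomes
$$c^+_{ij}=w_\tau(t)w_0(u)\beta_{ij}+O\big(\epsilon\beta_{ij}+\langle a_j,v_i\rangle^2+S_{ij}\big).$$
We have $\sum_j\beta_{ij}=q$ and $\sum_{j\ne i}\langle a_j,v_i\rangle^2\le\epsilon^2$. The sum over $j\in I_0$ is therefore $w_\tau(t)w_0(u)\sum_{l\in G_i}\mu_l+O(\epsilon)$. Summing over $i$ and using (11) proves (12).

*Conclusion.* By (12), the kernels of the blocks of $V^*\mathcal C^+V$ converge pointwise to $\sqrt{\pi_\sigma\pi_\tau}\,\Gamma_{\sigma\tau}$. They are bounded in $L^2(\Lambda\otimes\Lambda)$, so they also converge weakly. As in Appendix A.2, the even blocks of $D$ converge in norm to $D_\tau$, uniformly over $I_\tau$. Hence $V^*R^+V\to T$ weakly. ■

### A.4 Proof of (9)

For Haar distributed $A$, any fixed finite family of the entries $\sqrt n\,a_{il}$ converges, with all moments, to independent standard Gaussians (Meckes, 2019, Chapter 2). The law of $A$ is invariant under permutations of rows and of columns. Expanding the sums therefore gives
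$$\mathbf E\sum_{i,l}a_{il}^6=O(n^{-1}),\qquad\mathbf EM_{ij}^2=O(n^{-2}),\qquad\mathbf E\big(M^\kappa_{12}-\bar\kappa_n/n\big)^2=o(n^{-2}).$$
The middle estimate includes $i=j$, and the first shows that $\|A\|_{\max}\to0$ in probability. By (7), for each $t,u$,
$$X_n(t,u)=\sum_{i\ne j}\Big[\big(c^+_{ij}-\bar\kappa_nw_0(t)w_0(u)/n\big)^2+(c^-_{ij})^2\Big]\to0$$
in probability.

By Lemma 3, $X_n(t,u)\lesssim Z_n:=1+n\sum_iM_{ii}^2$ uniformly in $t,u$, and $\mathbf EZ_n=O(1)$. Bounded convergence gives $\mathbf E\iint(X_n/Z_n)\,d\Lambda\,d\Lambda\to0$. Since $Z_n$ is tight, $\iint X_n\,d\Lambda\,d\Lambda\to0$ in probability, and (9) follows from the triangle inequality. ■

### A.5 Proof of Theorem 14

Write $X^\circ$ for a square matrix $X$ with its diagonal set to zero, so that $\|X^\circ\|\le2\|X\|$. Let
$$Q_{ij}=\sum_l\kappa_la_{il}^3a_{jl},\qquad\lambda=\|Q^\circ\|+\|(M^\kappa)^\circ\|,\qquad d=d(A)\le2.$$
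We show that $\lambda\le C_\epsilon\,\mathrm{COCO}(A)+O(\omega(\epsilon)d)$ for every $\epsilon\le1/2$, and that $d\lesssim\lambda$. The theorem follows on fixing $\epsilon$ small enough.

*From COCO to cumulants.* Signed permutations of the rows change none of these quantities, so assume $d=\|A-I\|$. Let $X$ be any matrix with $|X_{il}|\le a_{il}^2$. The absolute row and column sums of $X^\circ$ are at most $d^2$, and
$$(XA^\top)^\circ=\big((X-X^\circ)(A-I)^\top+X^\circ A^\top\big)^\circ.$$
Hence $\|(XA^\top)^\circ\|\lesssim d$. The row sums of $M^\circ$ are at most $1-a_{ii}^4\le2d^2$, so $\|M^\circ\|\lesssim d$ also.

We apply these bounds to the terms of (5) and (6), using $\psi_l'(z)=\kappa_lz^3/6+O(\omega(\epsilon)|z|^3)$ for $|z|\le\epsilon$. For $t\in[\epsilon/2,\epsilon]$ and $u\in[\epsilon^2/2,\epsilon^2]$ we obtain, in operator norm,
$$c^+(t,u)=\tfrac14t^2u^2\big[(M^\kappa)^\circ+O(\omega(\epsilon)d)\big],\qquad c^-(t,u)=-\tfrac16t^3u\big[Q^\circ+O(\omega(\epsilon)d)\big].$$
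Averaging over this rectangle and using (3) gives the first claim.

*From cumulants to separation.* Changing the sign of every $\kappa_l$ leaves $\lambda$ unchanged, so assume $0<\kappa_-\le\kappa_l\le\kappa_+$. Since $d\le2$, we may assume that $\lambda$ is below a small constant. Fix $\alpha\in(0,1/4)$ with $\kappa_+\sqrt\alpha\le\kappa_-/4$.

Call an entry a *pivot* if $a_{il}^2\ge1-\alpha$. Pivots lie in distinct rows and columns. Let $\mathcal I$ be the set of rows containing one, let $A_{\mathcal I}$ be the submatrix of these rows, and let $Z$ be $A_{\mathcal I}$ with its pivots set to zero.

The matrix $Q^\circ A$ has entries $\kappa_la_{il}^3-Q_{ii}a_{il}$ and norm at most $\lambda$. Restricting to $\mathcal I$ and deleting the pivot positions gives
$$\big\|(\kappa_lZ_{il}^3-Q_{ii}Z_{il})\big\|\le2\lambda.$$
For $i\in\mathcal I$ we have $Q_{ii}\ge\kappa_-/2$. The matrix $(Z_{il}^2)$ has row sums at most $\alpha$ and column sums at most 1, and so has norm at most $\sqrt\alpha$. The operator norm is submultiplicative for entrywise products (Horn and Johnson, 1991, Theorem 5.5.1), so $\|(\kappa_lZ_{il}^3)\|\le\kappa_-\|Z\|/4$. It follows that $\|Z\|\le8\lambda/\kappa_-$.

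Let $\Pi_{\mathcal I}$ have the signs of the pivots in the pivot positions, and zeros elsewhere. Then
$$\|A_{\mathcal I}-\Pi_{\mathcal I}\|\le\|Z\|+\|Z\|^2\lesssim\lambda.$$

It remains to show that every row has a pivot. Suppose that $p>0$ rows do not. Each such row satisfies $|\Pi_{\mathcal I}a_j|=|(\Pi_{\mathcal I}-A_{\mathcal I})a_j|\lesssim\lambda$, and so has squared norm $1-O(\lambda^2)$ on the $p$ columns without pivots. By Cauchy-Schwarz over these columns,
$$\sum_{i,j\notin\mathcal I}M_{ij}=\sum_l\Big(\sum_{j\notin\mathcal I}a_{jl}^2\Big)^2\ge p\,(1-O(\lambda^2)).$$
On the other hand, $M_{jj}\le\max_la_{jl}^2<1-\alpha$ for $j\notin\mathcal I$. Testing $(M^\kappa)^\circ$ against the indicator of these $p$ rows gives $\lambda\ge\kappa_-(\alpha-O(\lambda^2))$, which is false for small $\lambda$. Hence $p=0$ and $d\lesssim\lambda$. ■
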